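# The optimal convergence rate of minimax search for a given branching factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two agents alternate moves over an infinite horizon, and a search algorithm sees value bounds whose gap at depth $h$ is $\beta^h$. Buşoniu, Munos and Páll proved that optimistic minimax search has error $O(n^{-\log(1/\beta)/\log\kappa})$ after $n$ node expansions, where $\kappa$ is the branching factor of the near-optimal tree. We determine the best achievable exponent for every $\kappa>1$ and all sizes of the two action sets. It is obtained by replacing $\kappa$ with $\varphi(\kappa)=\min\{\kappa,\kappa^\alpha N^{(1-\alpha)/2}\}$, where $N$ is the size of the larger action set and $\alpha\in(0,1)$ is explicit. The known rate is therefore improved by a power of $n$ whenever $\kappa>\sqrt N$, and is optimal otherwise. The algorithm attaining the new rate is randomized, does not know $\kappa$, and always returns a valid interval for the minimax value. The matching lower bound holds for all randomized algorithms, even those that certify nothing. We also show that no deterministic algorithm improves on optimistic minimax search.**

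## I. Introduction

Optimistic planning methods come with guarantees that adapt to the problem: their cost is governed by the number of near-optimal action sequences [2]. Buşoniu, Munos and Páll [1] established such a guarantee for two adversarial agents. Their optimistic minimax search (OMS), a best-first variant of B\* [3], only expands nodes whose entire path from the root is near-optimal. If there are about $\kappa^h$ such nodes at depth $h$, OMS reaches accuracy $\beta^h$ in about $\kappa^h$ expansions.

This paper asks how much of that work is necessary. We show that the worst-case cost of accuracy $\beta^h$ is $\varphi(\kappa)^{h+o(h)}$, with $\varphi$ defined in (4) below. Up to $\kappa=\sqrt N$, a single agent can generate all the near-optimal branching, and nothing can be saved. Beyond this threshold, random move ordering saves a factor exponential in $h$. With two actions per agent, the convergence exponent of [1] is multiplied by up to $1.327$.

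Our algorithm, randomized minimax search (RMS), compares the value with a threshold by depth-first search. It faces three obstacles. First, near-optimality is a nonlocal property, so the relevant tree is not given. RMS recovers it by running shallower searches at every node. Second, this tree can be very unbalanced. RMS therefore draws the move order from a distribution that depends on subtree sizes, and a sharp inequality between norms shows that no shape is worse than the layered ones in our lower bound. Third, these sizes are unknown, and each probe of the tree requires a search of its own. RMS estimates them with a sample that shrinks as probes become more expensive.

The rate of [1] is, to our knowledge, the best previous guarantee in terms of $\kappa$. Later work extends OMS to dwell-time constraints [4], removes the need to know reward ranges in single-agent planning [5], and proves completeness of best-first methods on finite games [6]. The benefit of randomization on *complete* trees is due to Snir [7] and Saks and Wigderson [8], with a bounded-error lower bound by Santha [9]. Their constant is the value of $\varphi$ at the largest possible $\kappa$, and we use their recursion in the lower bound. Ben Daniel [10] recently determined how *easy* a known AND–OR tree of a given size can be. We need to know how *hard* an unknown tree of given size, depth and degrees can be.

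Several tools are borrowed. Threshold tests [11] and shallower searches at inner nodes are standard in game programs. Ambainis and Kokainis [12] combined size estimation with the evaluation of unknown trees in the quantum model. Our estimator is a population version of Knuth's [13], close to stochastic enumeration [14], and its cost analysis was suggested by Stockmeyer's square-root tradeoff between enumerating and sampling a tree [15].

Section II states the problem and Section III the algorithm. Section IV proves the upper and lower bounds, Section V evaluates the exponents, and Section VI concludes.

## II. Problem definition

A max agent with $N_U$ actions moves at even depths, and a min agent with $N_W$ actions at odd depths. Let $N=\max\{N_U,N_W\}$ and $M=\min\{N_U,N_W\}\ge2$. One agent with $N$ actions is called *wide* and the other *narrow*, and their nodes are named likewise. A node $z$ is a finite action sequence, $|z|$ is its depth, and $z_0$ is the root. The minimax value $v(z)$ is the maximum of the children's values at a max node and their minimum at a min node. We write $v^*=v(z_0)$.

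*Assumption 1:* Let $\delta(h)=\beta^h$ with $\beta\in(0,1)$ known. Each node $y$ has bounds with $b(y)-l(y)\le\delta(|y|)$, such that $l(y)\le v(z)\le b(y)$ for all $z$ in the subtree of $y$.

The bounds at the root are given, and *expanding* a node reveals those of its children. Cost is the number of expansions. By intersecting each interval $[l,b]$ with those of its ancestors, we may assume that the intervals are nested along paths. An *answer* is an interval $I$ and a first action $\hat u$ such that $v^*$ and $v(\hat u)$ both lie in $I$. Its length $|I|$ bounds both the error on the value and the loss from playing $\hat u$.

Following [1], let
$$\mathcal T_h^*=\{z:\ |z|=h,\ |v^*-v(y)|\le\delta(h)\text{ for all $y$ on the path from $z_0$ to $z$}\}.\tag{1}$$
Paths always include their endpoints.

*Definition 2:* For $1\le\kappa\le\sqrt{NM}$ and $C\ge1$, the class $\mathcal G(\kappa,C)$ consists of the problems with $|\mathcal T_h^*|\le C\kappa^h$ for all $h$.

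By [1, Theorems 6 and 8], the root interval of OMS after $n$ expansions contains $v^*$ and, on this class, has length
$$O\big(n^{-\log(1/\beta)/\log\kappa}\big)\ \text{ if }\kappa>1,\qquad O(\beta^{n/C})\ \text{ if }\kappa=1.\tag{2}$$
Together with the action of largest backed-up lower bound, it forms an answer.

In [1], the rate (2) is stated for $\delta(h)\le c\beta^h$. Such a problem satisfies Assumption 1 after rescaling, but we measure $\kappa$ with the geometric sequence in (1). If $\delta(h)=\Theta(\beta^h)$, as in all examples of [1], this shifts depths by a constant and changes only $C$.

*Example 1: Discounted games.* Let the move made at depth $q$ earn a reward $r_q\in[0,1]$, and let the payoff be $(1-\beta)\sum_q\beta^qr_q$. Assumption 1 holds with $l(z)$ the payoff accumulated on the way to $z$ and $b(z)=l(z)+\beta^{|z|}$. □

To define the optimal rate, let $\Lambda$ be the larger root of
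$$\chi(\lambda)=(\lambda-N)(\lambda-M)-\tfrac14(N-1)(M-1)\lambda.\tag{3}$$
This is the Saks–Wigderson growth factor for two levels of a complete tree. Put
$$\alpha=\frac{\log(\Lambda/N)}{\log M},\qquad \mu=N^{(1-\alpha)/2},\qquad \varphi(\kappa)=\min\{\kappa,\ \mu\kappa^\alpha\}.\tag{4}$$
We have $\chi(N)<0$ and $\chi(N(M+1)/2)=N(M-1)[(N+1)(M+1)-4M]/8>0$. Hence
$$1<M^\alpha<(M+1)/2.\tag{5}$$
In particular $0<\alpha<1$, and $\varphi(\kappa)<\kappa$ exactly when $\kappa>\sqrt N$.

## III. Algorithm

Fix a target depth $H\ge2$ and set
$$k=2\lceil\sqrt{H\log H}\rceil,\qquad m=\lceil H/k\rceil,\qquad h=mk,\qquad D=(NM)^{k/2}.$$
Every node has $D$ descendants $k$ levels below it, and an exhaustive search of $k$ levels costs at most $D$.

*Stage* $i\in\{0,\dots,m\}$ has horizon $ik$. For $|z|\le ik$, let $L_i(z)$ and $B_i(z)$ be the minimax backups of $l$ and $b$ from depth $ik$. Given a threshold $t$, the *lower* and *upper bits* of $z$ at stage $i$ are the indicators of $L_i(z)\ge t$ and $B_i(z)\ge t$. The node is *$i$-open* if they differ. A child's bit is *decisive* if it is 1 under a max node or 0 under a min node.

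Let $\Omega_e(z)$ be the set of nodes $y$ at depth $ek$ in the subtree of $z$ such that the whole path from $z$ to $y$ is $e$-open. It is empty if $ek<|z|$. The sizes that guide the search are
$$S_i(z)=\sum_{e\le i}|\Omega_e(z)|.$$

To specify the move order, define
$$\nu_K=\frac{K-1}{2(K^\alpha-1)},\qquad \nu=\nu_M,\qquad r=\begin{cases}\nu&\text{at narrow nodes,}\\ M^{1-\alpha}/\nu&\text{at wide nodes.}\end{cases}\tag{6}$$
Given weights $x_j>0$ and a distribution over their orders, let $W_j$ be the expected total weight placed before $j$. A *balanced order* is drawn from a distribution that minimizes $\max_j(rx_j+W_j)$. Finding this distribution is a linear program of constant size.

---

**Algorithm 1** Threshold test at $t$ (every call uses fresh randomness)

**STATUS**$(z,i)$ returns both stage-$i$ bits of $z$.

1. Set $e=\lceil|z|/k\rceil$ and find the stage-$e$ bits by exhaustive search.
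2. While $e<i$ and the bits differ, replace them with ADVANCE$(z,e,\sigma)$ for $\sigma\in\{\text{lower},\text{upper}\}$, and increase $e$ by one.
3. Return the bits.

**ADVANCE**$(z,i,\sigma)$, for $i$-open $z$, returns the $\sigma$ bit of $z$ at stage $i+1$.

1. If $|z|=ik$, search $k$ levels exhaustively and return the bit.
2. Expand $z$ and call STATUS$(y,i)$ on each child $y$.
3. For the $i$-open children, set $\hat S(y)=\max\{1,\text{SIZE}(y,i)\}$ and $x_y=\big(\hat S(y)/\sum_{y'}\hat S(y')\big)^\alpha$.
4. Call ADVANCE$(y,i,\sigma)$ on these children in a balanced order. Return the first decisive bit found. If there is none, return the non-decisive value.

**SIZE**$(z,i)$, for $i$-open $z$, estimates $S_i(z)$.

1. Set $e_0=\lceil|z|/k\rceil$ and $\omega_{e_0}=1$. Find $Y_{e_0}=\Omega_{e_0}(z)$ exhaustively.
2. For $e=e_0,\dots,i-1$, with $P_e=h^4D^{i-e}$:
   - Among the $D|Y_e|$ nodes $k$ levels below $Y_e$, choose a uniformly random subset $Z$ of size $\min\{P_e,D|Y_e|\}$.
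   - For each distinct node $y$ of depth at most $ek$ on the paths from $z$ to $Z$, call ADVANCE$(y,e,\sigma)$ for both $\sigma$.
   - Set $Y_{e+1}=Z\cap\Omega_{e+1}(z)$ and $\omega_{e+1}=\omega_e\max\{1,D|Y_e|/P_e\}$.
3. Return $\sum_{e=e_0}^i\omega_e|Y_e|$.

---

The calls in SIZE do determine $Y_{e+1}$, because those at depth $ek$ are exhaustive and so also reveal the bits on the remaining part of each path.

The procedure **SEARCH**$(H)$ performs bisection. It starts with $I=[l(z_0),b(z_0)]$ and any $\hat u$. While $|I|>2\delta(H)$, it takes $t$ to be the midpoint of $I$, so that the root is 0-open, and calls STATUS$(z_0,m)$.

- If both bits are 0, it keeps the lower half of $I$.
- If both are 1, it keeps the upper half and sets $\hat u$ to the child found to have lower bit 1.
- If they differ, it returns $[t-\delta(H),t+\delta(H)]$ and the child found to have upper bit 1 at stage $m$.

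If the loop ends, it returns $I$ and $\hat u$.

Finally, **RMS** with budget $n$ gives $\lfloor n/2\rfloor$ expansions to OMS. With $J=\lceil\log^2n\rceil$, it also makes $J$ independent runs of SEARCH$(H)$ for each $H=2,\dots,J+1$, and abandons any run that needs more than $\lfloor n/(2J^2)\rfloor$ expansions. It returns the answer with the shortest interval. Neither $\kappa$ nor $C$ is used.

## IV. Analysis

### A. Correctness

*Lemma 3:*

(i) For $|z|\le ik$, we have $L_i(z)\le L_{i+1}(z)\le v(z)\le B_{i+1}(z)\le B_i(z)$ and $B_i(z)-L_i(z)\le\delta(ik)$. Thus bits that agree keep their value at later stages. An $i$-open node satisfies $|v(z)-t|\le\delta(ik)$ and is $e$-open whenever $|z|\le ek\le ik$.

(ii) An $i$-open node $z$ with $|z|<ik$ has an $i$-open child, and its children that are not $i$-open have non-decisive bits from stage $i$ on. Every $i$-open node has $S_i(z)\ge1$.

(iii) Let $e\le i$, and let $Y$ be a set of nodes of equal depth, each reached from $z$ by an $e$-open path. Then $\sum_{y\in Y}S_e(y)\le S_i(z)$.

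*Proof:* The inequalities in (i) hold at depth $ik$ by Assumption 1 and nesting. They propagate upwards because max and min are monotone and commute with adding a constant.

At an open max node, all children have lower bit 0 and some child has upper bit 1. Min nodes are dual. Following open children down to depth $ik$ gives an element of $\Omega_i(z)$, which proves (ii).

For (iii), part (i) shows that for each $e'\le e$ the disjoint sets $\Omega_{e'}(y)$, $y\in Y$, are contained in $\Omega_{e'}(z)$. ■

By induction on $i$, and then on $ik-|z|$, all calls in Algorithm 1 terminate and all returned bits are correct. Randomness affects only the cost and the choice among valid actions. Bisection therefore keeps $v^*$ and $v(\hat u)$ in $I$. In its third case, Lemma 3(i) gives $t-\delta(h)\le v(\hat u)\le v^*\le t+\delta(h)$. So SEARCH and RMS always return valid answers.

### B. The cost of a balanced order

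The next inequality determines the exponent. It is an equality at the uniform vector and at the unit vectors, which correspond to full branching and to no branching. The reduction to one variable is known from the joint range of Rényi entropies [16], and we include a short proof of it.

*Lemma 4:* Let $K\ge2$, $p=1/\alpha>1$, and suppose $\theta:=(K^\alpha-1)/(K-1)\le1/2$. Every probability vector $x\in\mathbb R^K$ satisfies
$$\theta+(1-\theta)\sum_jx_j^2\le\|x\|_p.$$

*Proof:* Let $Q=\sum_jx_j^2\in[1/K,1]$. Equality holds at both ends, so assume $1/K<Q<1$.

If $p\ge2$, Jensen's inequality gives $\sum_jx_j^p\ge Q^{p-1}$, so $\|x\|_p\ge Q^{1-\alpha}$. This concave function of $Q$ agrees with $\theta+(1-\theta)Q$ at $1/K$ and at $1$, which proves the claim.

Now let $1<p<2$. The function $R(s)=s^2+(1-s)^2/(K-1)$ increases on $[1/K,1]$. Choose $s$ in this interval with $R(s)=Q$, and put $y=(1-s)/(K-1)$. Cauchy–Schwarz gives $R(x_j)\le Q$, so $x_j\le s$ for all $j$.

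Let $P$ be the quadratic that matches $u^p$ at $s$ and matches it to first order at $y$. The third derivative of $u^p$ is negative, so the interpolation remainder has the sign of $-(u-y)^2(u-s)$. Hence $u^p\ge P(u)$ on $[0,s]$. The vectors $x$ and $(s,y,\dots,y)$ have the same sum and the same sum of squares, so
$$\sum_jx_j^p\ge\sum_jP(x_j)=s^p+(K-1)y^p.$$
Write $a=(K-1)^{1-p}$ and $f(s)=(s^p+a(1-s)^p)^{1/p}$. It remains to show that $\psi=f-\theta-(1-\theta)R$ is nonnegative on $[1/K,1]$. Differentiation gives
$$f'=f^{1-p}(s^{p-1}-y^{p-1})\ge0,\qquad f''=(p-1)a\,(s(1-s))^{p-2}f^{1-2p},$$
and $R'=2(s-y)$. Therefore
$$\psi(1/K)=\psi'(1/K)=\psi(1)=0,\qquad\psi'(1)=2\theta-1\le0.\tag{7}$$

Let $w=s^p/f^p$. Then $w-s=s(1-s)f'/f\ge0$, and
$$E(s):=s(1-s)(\log f'')'=(2-p)(2s-1)-(2p-1)(w-s).$$
Clearly $E\le0$ on $[1/K,1/2]$. On $[1/2,1)$ we have $w'=pw(1-w)/(s(1-s))$ and
$$s(1-s)(\log w')'=(2s-1)-p(2w-1)\le0.$$
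So $w$ is concave and $E$ is convex there. Since $E(1/2)\le0$, once $E$ is positive it stays positive. Thus $f''$ is first nonincreasing and then nondecreasing.

As $R''$ is constant, $\psi$ is convex, concave and convex on three consecutive intervals, some of which may be degenerate. By (7), it is nonnegative on the two outer intervals, where it lies above its tangents at $1/K$ and $1$. By concavity it is nonnegative on the middle one too. ■

By (5) and the concavity of $s^\alpha$, we have $1<\nu_M\le\nu_N$. So Lemma 4 applies for $K\in\{M,N\}$, with $\theta=1/(2\nu_K)$. We turn it into a move order using Smith's ratio rule, as in the description of the scheduling polyhedron [17].

*Lemma 5:* Let $K\in\{M,N\}$ and $1/2\le r\le\nu_K$. For at most $K$ positive weights with $\sum_jx_j^{1/\alpha}\le1$, some distribution over orders satisfies
$$rx_j+W_j\le K^{-\alpha}\Big(r+\frac{K-1}2\Big)\quad\text{for all }j.\tag{8}$$

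*Proof:* Both sides are jointly affine in $r$ and the distribution, so it suffices to treat the two extreme values of $r$. For $r=1/2$, the uniform order makes the left side $\frac12\sum_jx_j\le\frac12K^{1-\alpha}$.

For $r=\nu_K$, the right side equals $\nu_K$. By the minimax theorem, it suffices to find, for any multipliers $\lambda_j\ge0$, a single order with
$$\sum_j\lambda_j\big(W_j-\nu_K(1-x_j)\big)\le0.$$
Order by decreasing $\lambda_j/x_j$. By summation by parts, the sum is a nonnegative combination, over initial segments $A$ of this order, of
$$\sum_{j\in A}x_j\big(W_j-\nu_K(1-x_j)\big)=\tfrac12(X^2-Q)-\nu_K(X-Q),$$
where $X=\sum_Ax_j$ and $Q=\sum_Ax_j^2$. Apply Lemma 4 to $(x_j/X)_{j\in A}$, padded with zeros. It gives $\theta+(1-\theta)Q/X^2\le1/X$, that is, $\theta(X^2-Q)\le X-Q$. So every term of the combination is nonpositive. ■

Fix $i$ and $\sigma$. Call a node *won* if its $\sigma$ bit at stage $i+1$ favors the agent moving there, and *lost* otherwise. A child is decisive exactly when it is lost. Define $g(z)$ as follows.

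| | won | lost |
|---|---|---|
| wide | $1$ | $\nu$ |
| narrow | $\nu/\mu$ | $M^{1-\alpha}/\mu$ |

*Lemma 6:* In step 4 of ADVANCE$(z,i,\sigma)$, conditionally on the weights,
$$\mathbb E\sum_{y\text{ visited}}g(y)x_y\le\mu\,g(z).$$

*Proof:* If $z$ is lost, all its children are won. The claim then follows from $\sum_yx_y\le N^{1-\alpha}=\mu^2$ at a wide node and $\sum_yx_y\le M^{1-\alpha}$ at a narrow node.

Let $z$ be won. By Lemma 3(ii), it has a decisive $i$-open child. Let $j$ be one of largest weight, and let $g_+$ be the value of $g$ on won children. The value of $g$ on lost children is then $rg_+$, with $r$ as in (6). The search stops no later than $j$, at a child of weight at most $x_j$. The expectation is therefore at most $g_+(rx_j+W_j)$.

At a narrow node, $g_+=1$ and Lemma 5 gives the bound $\nu=\mu g(z)$.

For a wide node, substitute $\Lambda-N=N(M-1)/(2\nu)$ and $NM/\Lambda=M^{1-\alpha}$ into $\chi(\Lambda)=0$. This yields
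$$M^{1-\alpha}+\nu(N-1)/2=N,\quad\text{that is,}\quad r+(N-1)/2=N/\nu.$$
Hence $\nu<2$ and $r>1/2$. Also $rN^\alpha\le N/\nu=r+(N-1)/2$ because $M\le N$, and this says $r\le\nu_N$. Lemma 5 now gives the bound $(\nu/\mu)N^{1-\alpha}/\nu=\mu$. ■

### C. Convergence rate

For $i$-open $z$, define the potential
$$\Phi_i(z)=S_i(z)^\alpha\mu^{ik-|z|}\ge1.$$

*Lemma 7:* Let $z$ be $i$-open.

(i) With probability at least $1-4/h$, the output of SIZE$(z,i)$ is within $S_i(z)/h$ of $S_i(z)$.

(ii) Suppose $F\ge D$ and every call ADVANCE$(y,e,\sigma)$ with $e<i$ has expected cost at most $F\Phi_e(y)$. Then SIZE$(z,i)$ has expected cost at most $3h^4F\Phi_i(z)$.

*Proof:* (i) For $y$ at depth $ek$, let $f(y)$ count the nodes of $\Omega_e(z)\cup\dots\cup\Omega_i(z)$ in the subtree of $y$. Then $f(y)\le2D^{i-e}$. By Lemma 3(i), $f(y)=0$ if $y\notin\Omega_e(z)$. Otherwise $f(y)=1+\sum f(y')$, summed over the nodes $y'$ that are $k$ levels below $y$. Put
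$$X_e=\sum_{e_0\le e'<e}\omega_{e'}|Y_{e'}|+\omega_e\sum_{y\in Y_e}f(y).$$
Then $X_{e_0}=S_i(z)$, and $X_i$ is the output. Each candidate $y'$ enters $Z$ with probability $\omega_e/\omega_{e+1}$, so $(X_e)$ is a martingale.

A step that takes all candidates has no variance. In any other step, the inclusion indicators are negatively correlated and $\omega_{e+1}D^{i-e-1}=\omega_e|Y_e|/h^4\le X_e/h^4$. The conditional variance is thus at most
$$\omega_{e+1}\omega_e\sum_{y'}f(y')^2\le2\omega_{e+1}D^{i-e-1}X_e\le2X_e^2/h^4.$$
There are at most $h$ steps, so
$$\operatorname{Var}X_i\le\big((1+2/h^4)^h-1\big)S_i(z)^2\le4S_i(z)^2/h^3.$$
Chebyshev's inequality gives (i).

(ii) Fix a step $e$ and a depth $q\le ek$. Let $Y$ be the set of nodes at depth $q$ on which this step calls ADVANCE. Its size is limited both by the sample and by the tree:
$$|Y|\le\min\{P_e,N^{q-|z|}\}\le\sqrt{P_eN^{q-|z|}}\le h^2N^{((i-e)k+q-|z|)/2}.$$
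The paths from $z$ to $Y$ are $e$-open. By Hölder's inequality and Lemma 3(iii),
$$\sum_{y\in Y}\Phi_e(y)\le|Y|^{1-\alpha}S_i(z)^\alpha\mu^{ek-q}\le h^2\Phi_i(z).$$
There are at most $h^2$ pairs $(e,q)$ and two calls per node. Step 1 costs at most $D\le F\Phi_i(z)$. Adding these costs proves (ii). ■

We can now bound the cost on each individual problem.

*Theorem 8:* Let $n_H=\max_{j\le H}|\mathcal T_j^*|$. Under Assumption 1, SEARCH$(H)$ always returns an answer with $|I|\le2\beta^H$. Its expected number of expansions is at most
$$n_H^{\alpha}\,N^{(1-\alpha)H/2}\exp\big(c\sqrt{H\log H}\big),$$
where $c$ depends only on $N$, $M$ and $\beta$.

*Proof:* The constants $c_1,c_2,\dots$ in this proof depend only on $N$ and $M$. We show by induction on $i$ that ADVANCE$(z,i,\sigma)$ has expected cost at most $F_i\Phi_i(z)$, where $F_i=D(c_1h^5)^{i+1}$ and $c_1\ge1$.

Assume this for all earlier stages, with $F_{-1}=D$. Let $A_j$ be the least nonnegative number such that the expected cost is at most $A_jg(z)\Phi_i(z)$ for all $i$-open $z$ with $ik-|z|=j$. Step 1 gives $A_0\le c_2D$.

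Let $j\ge1$. By Lemma 3(iii), $\Phi_e(y)\le\Phi_i(z)$ for each $e$-open child $y$ with $e\le i$. By Lemma 7(ii), steps 2 and 3 therefore have expected cost at most
$$\big(1+N(1+2h+3h^4)\big)F_{i-1}\Phi_i(z).$$

With probability at least $1-4N/h$, all the estimates $\hat S(y)$ have relative error at most $1/h$. Taking the maximum with 1 does no harm, since $S_i(y)\ge1$. On this event, Lemma 3(iii) gives
$$\Phi_i(y)\le\frac{h+1}{h-1}\cdot\frac{x_y\Phi_i(z)}{\mu}.$$
The set of children visited depends only on the order and the true bits, and the recursive calls use fresh randomness. By Lemma 6, the conditional expected cost of step 4 is then at most $\frac{h+1}{h-1}A_{j-1}g(z)\Phi_i(z)$. Off this event, it is at most $N(\max g)A_{j-1}\Phi_i(z)$. Since $g$ takes four fixed positive values,
$$A_j\le(1+c_3/h)A_{j-1}+c_4h^4F_{i-1}.$$
As $j\le h$, this gives $A_j\le c_5h^5F_{i-1}$ with $c_5$ independent of $c_1$. Choosing $c_1\ge c_5\max g$ closes the induction.

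It remains to bound the potential at the root. STATUS$(z_0,m)$ calls ADVANCE$(z_0,e,\sigma)$ only for $e<m$, where $ek<H$. Let $j_0=\lceil\log2/\log(1/\beta)\rceil$ and $y\in\Omega_e(z_0)$. Every node on the path to $y$, including the root, has value within $\delta(ek)$ of $t$. If $ek\ge j_0$, these values are within $2\delta(ek)\le\delta(ek-j_0)$ of $v^*$, so the ancestor of $y$ at depth $ek-j_0$ lies in $\mathcal T^*_{ek-j_0}$. Thus $|\Omega_e(z_0)|\le N^{j_0}n_H$, which is also trivially true if $ek<j_0$. For every threshold and every $e<m$, we obtain
$$\Phi_e(z_0)\le(mN^{j_0}n_H)^\alpha\mu^H.$$
Bisection uses $O(H)$ thresholds, each with at most $2m$ calls at the root. Finally, $\log F_{m-1}=O(k+m\log h)=O(\sqrt{H\log H})$. ■

The main result follows. It replaces $\kappa$ by $\varphi(\kappa)$ in (2).

*Theorem 9:* RMS uses at most $n$ expansions and always returns a valid answer. For $\kappa>1$, uniformly over $\mathcal G(\kappa,C)$,
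$$\mathbb E|I|\le n^{-\frac{\log(1/\beta)}{\log\varphi(\kappa)}}\exp\Big(O\big(\sqrt{\log n\,\log\log n}\big)\Big).\tag{9}$$
Moreover, every run satisfies (2) with $n$ replaced by $\lfloor n/2\rfloor$.

*Proof:* The OMS half of the budget gives the last statement, and with it (9) for $\kappa\le\sqrt N$.

For $\kappa>\sqrt N$, Theorem 8 bounds the expected cost of SEARCH$(H)$ by $T(H)=C^\alpha\varphi(\kappa)^H\exp(c\sqrt{H\log H})$. Take the largest $H$ with $2T(H)\le\lfloor n/(2J^2)\rfloor$. For large $n$, we have $2\le H\le J$ and
$$H\log\varphi(\kappa)\ge\log n-O\big(\sqrt{\log n\,\log\log n}\big).$$
By Markov's inequality, each run with this $H$ finishes with probability at least $1/2$. Since $|I|\le1$ always, $\mathbb E|I|\le2\beta^H+2^{-J}$. The last term is smaller than any power of $n$. ■

### D. Optimality

Consider an AND–OR tree in which the gates of each level have the same type and fan-in. Start from $(c_0,c_1)=(1,1)$ at the leaves. Moving up through a level of fan-in $K$, update
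$$(c_0,c_1)\mapsto\begin{cases}\big(Kc_0,\ c_1+\frac{K-1}2c_0\big)&\text{for OR,}\\[2pt] \big(c_0+\frac{K-1}2c_1,\ Kc_1\big)&\text{for AND.}\end{cases}\tag{10}$$
The next lemma is essentially the bound of [8], [9]. We prove the form we need by a simulation argument, as in [10, Lemma 3.3].

*Lemma 10:* Let $(c_0,c_1)$ be the pair at the root. There are distributions on inputs of value 0 and on inputs of value 1 under which the outputs of any randomized $n$-query algorithm are within total variation distance $n/c_0$.

*Proof:* Generate the input downwards from the root value. Each gate copies its value to one uniformly chosen *special* input. Its other inputs are set to 0 for OR and to 1 for AND. We may assume that the algorithm repeats no query.

Suppose that reading a leaf of value $\xi$ is charged $c'_\xi$. Simulate the algorithm on the tree with its bottom level removed. The simulator chooses the special inputs itself, and reads the value of a bottom gate only when its special input is requested. We claim that, with the charges updated by (10), the expected cost does not increase.

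Consider one bottom OR gate. Fix the values of all bottom gates, the algorithm's coins, and the special inputs of the other gates. As long as it sees zeros at this gate, the algorithm reads a fixed list of $j\le K$ of its inputs. So the simulator reads the gate with probability $j/K$.

If the gate has value 0, the algorithm pays $jc_0'=(j/K)Kc_0'$ there. If it has value 1, the algorithm reads a one with probability $j/K$, and the expected number of zeros read before a one is found or the list ends is
$$\frac jK\Big(K-\frac{j+1}2\Big)\ge\frac jK\cdot\frac{K-1}2.$$
This proves the claim for OR, and AND is dual.

Repeating the reduction gives an algorithm with the same output distributions whose only input is the root bit. It reads that bit with some probability $\rho$ that does not depend on the bit. Then $\rho c_0\le n$, and the total variation distance is at most $\rho$. ■

*Theorem 11:* Let $1<\kappa\le\sqrt{NM}$, $G=\lceil\log8/\log(1/\beta)\rceil$ and $C\ge N^{G+1}$. There is $c>0$ such that the following hold for all $n\ge1$.

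(i) For every randomized algorithm that outputs an estimate $\hat v$ after at most $n$ expansions, some discounted game in $\mathcal G(\kappa,C)$ has
$$\mathbb E|\hat v-v^*|\ge c\,n^{-\log(1/\beta)/\log\varphi(\kappa)}.$$

(ii) For deterministic algorithms, the same holds with $\kappa$ in place of $\varphi(\kappa)$.

*Proof:* **The games.** Group the levels into rounds of two, and declare some actions *permitted*. In a round of type 0, each agent has one permitted action. In type 1, the wide agent has $N$ and the narrow agent has one. In type 2, all actions are permitted.

For $H=2J$, use $J-J_1-J_2$ rounds of type 0, then $J_1$ of type 1, then $J_2$ of type 2, and type 0 forever after, where
$$\begin{aligned}&J_2=0,\quad J_1=\lfloor J\log\kappa^2/\log N\rfloor&&\text{if }\kappa^2\le N,\\ &J_2=\lfloor J\log(\kappa^2/N)/\log M\rfloor,\quad J_1=J-J_2&&\text{if }\kappa^2>N.\end{aligned}$$
A node is permitted if it is reached by permitted actions only. Let $a_q$ count the permitted nodes at depth $q$. Since $\Lambda=NM^\alpha$,
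$$\kappa^H/N\le a_H\le\kappa^H,\qquad N^{J_1}\Lambda^{J_2}\ge\varphi(\kappa)^H/N.\tag{11}$$
The sequence $\log a_{2j}$ starts at 0, is convex for $j\le J$, and is constant afterwards. Hence $a_{2j}\le\kappa^{2j}$ for all $j$, and $a_q\le\kappa^{q+1}$ for all $q$.

In the setting of Example 1, the first forbidden move and all later moves earn 0 if the max agent made it, and 1 if the min agent did. Before that, every move earns $1/2$, with one exception. The permitted move out of each permitted node at depth $H$ earns $1/4$ or $3/4$, according to a hidden bit of that node. Bit 1 denotes the reward that the wide agent prefers.

Let $\Delta=(1-\beta)\beta^H/4$. Below depth $H$, neither agent gains by leaving the permitted path. A first forbidden move at depth $q\le H$ gives the value $1/2\mp\beta^q/2$, unfavorable to its author, and $\Delta\le\beta^q/4$. By backward induction, forbidden moves are never optimal, and permitted nodes have value $1/2\pm\Delta$. The sign at the root is given by the AND–OR tree of the hidden bits, with OR gates at wide nodes and AND gates at narrow nodes. One expansion reveals at most one hidden bit.

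**Membership in the class.** A first forbidden move at depth $q$ changes the value by at least $\beta^q/4$. If it lies on the path to a node of $\mathcal T_j^*$, then $\beta^q/4\le2\beta^j$, so $q\ge j-G$. Every node of $\mathcal T_j^*$ thus has a permitted ancestor at depth $\max\{0,j-G\}$. This gives $|\mathcal T_j^*|\le N^{G+1}\kappa^j$ for every choice of the hidden bits.

**Randomized algorithms.** In either order of play, a round of type 2 acts in (10) as a positive matrix with determinant $NM$ and trace $N+M+(N-1)(M-1)/4$. Its characteristic polynomial is $\chi$, so its Perron eigenvalue is $\Lambda$. A round of type 1 multiplies $c_0$ by $N$, and a round of type 0 changes nothing. By (11), the root has $c_0\ge c'\varphi(\kappa)^H$ for a constant $c'>0$.

Take the least even $H\ge2$ with $c'\varphi(\kappa)^H\ge2n$. Under the two distributions of Lemma 10, the values of $v^*$ differ by $2\Delta$, while the laws of $\hat v$ are within total variation distance $1/2$. The two expected errors therefore sum to at least $\Delta$, and some game has expected error at least $\Delta/2$. Since $\varphi(\kappa)^H=O(n)$, this proves (i).

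**Deterministic algorithms.** An adversary can keep the value of an AND–OR tree undetermined until every leaf has been read [8]. Take the least even $H$ with $\kappa^H/N>n$. By (11), $n<a_H$, so two games whose values differ by $2\Delta$ give the algorithm identical observations. Its error is at least $\Delta$ on one of them. Since $\kappa^H=O(n)$, this proves (ii). ■

## V. Numerical illustration

The table evaluates (4) in a few cases. Its last column is the factor by which Theorem 9 multiplies the convergence exponent of OMS. By Theorem 11, no algorithm achieves a larger factor over the class.

| $N$ | $M$ | $\alpha$ | $\kappa$ | $\varphi(\kappa)$ | $\log\kappa/\log\varphi(\kappa)$ |
|---|---|---|---|---|---|
| 2 | 2 | 0.507 | $\sqrt2$ | 1.414 | 1 |
| 2 | 2 | 0.507 | 1.7 | 1.553 | 1.21 |
| 2 | 2 | 0.507 | 2 | 1.686 | 1.33 |
| 4 | 2 | 0.383 | $\sqrt8$ | 2.284 | 1.26 |
| 4 | 4 | 0.529 | 3 | 2.479 | 1.21 |
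| 4 | 4 | 0.529 | 4 | 2.886 | 1.31 |

For instance, with binary actions, $\beta=1/2$ and $\kappa=1.7$, the guarantee improves from $n^{-1.31}$ to $n^{-1.58+o(1)}$. These figures are asymptotic exponents. We have run no experiments, and the subpolynomial factor in (9) is large at practical budgets.

## VI. Conclusions

For geometrically decreasing gaps and branching factor $\kappa>1$, the best worst-case error of minimax search is $n^{-\log(1/\beta)/\log\varphi(\kappa)+o(1)}$. OMS has the optimal rate among deterministic algorithms for every such $\kappa$, and among all algorithms if and only if $\kappa\le\sqrt{\max\{N_U,N_W\}}$.

Two questions remain. One is whether the subpolynomial factor in (9) can be removed, ideally by a simpler algorithm. The other concerns individual problems: our lower bounds are worst-case over $\mathcal G(\kappa,C)$, with a hard game that depends on the budget, so a measure finer than $\kappa$ may give faster rates on particular games.
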